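\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\operatorname{E}}
\newcommand{\qcc}{\operatorname{qcc}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bx}{\bm{x}}

\begin{document}

\title{Sharp total variation bounds and exact minimax inference\\
from quantile correlations under monotone dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small quantile correlations do not in general imply that two outcomes are nearly independent.
We determine exactly what they imply when each outcome is stochastically increasing in the other, with no smoothness assumption on the copula.
Let $\rho$ be the normal scores correlation, which is a weighted integral of the quantile correlation surface.
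We show that the largest possible total variation distance from independence is $\{1/2+o(1)\}\rho\log(1/\rho)$ as $\rho\to0$.
As a consequence, the minimax power of a level $\alpha$ test of independence against such alternatives, at distance at least $r\log n/\sqrt n$, converges to $\Phi(4r-z_\alpha)$, and the van der Waerden rank test attains it.
The same limit holds for conditional independence given covariates, if the conditional normal scores can be estimated with error $o_P(n^{-1/4}/\log n)$.
Furthermore, for conditionally increasing vectors with continuous margins, the conditional dependence between two blocks is bounded in total variation by the sum of the unconditional pairwise median quantile correlations, up to logarithmic factors and an absolute constant.
In particular, a stationary conditionally increasing sequence with continuous margin is absolutely regular if its median quantilogram is $O(t^{-a})$ for some $a>2$.
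\end{abstract}

\section{Introduction}
\label{s:intro}

Paired outcomes, such as measurements on twins or scores from two replicates of an experiment, are often compared by asking whether both fall below given quantiles.
The correlation of these two events underlies the quantilogram and cross-quantilogram \citep{LW07,Han16} and the quantile dependence function \citep{CL20}.
\citet{ZP26} call it the \textit{quantile correlation coefficient}.
They model it as a function of covariates and derive tests, with power at the scale $n^{-1/2}$, from its average and its supremum over a range of quantile levels.

In practice, one wants conclusions about the joint distribution.
If the estimated quantile correlations are small, how close are the outcomes to being independent?
How should the quantile levels be weighted so that as little dependence as possible is missed?
We measure dependence by the total variation distance from independence, which is the largest error that assuming independence can cause in the probability of an event.
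Without restrictions these questions have no useful answer.
No test of independence is uniformly consistent in this distance \citep{Z19}, and conditioning on continuous covariates adds a further obstruction \citep{SP20}.
Minimax theory has therefore relied on smoothness, with rates that depend on the smoothness assumed \citep{BKS21,NBW21}.

For twins and replicates, a more natural restriction is that a larger value of either outcome makes the other stochastically larger.
There is a long literature on what simple coefficients reveal under such conditions.
\citet{L66} showed that uncorrelated, positively quadrant dependent variables are independent.
\citet{N80} made this quantitative for associated variables at the level of characteristic functions.
For stochastically increasing copulas, \citet{SS21} showed that uniform convergence implies weak convergence of conditional distributions, and \citet{OR26} compare Blomqvist's beta with Chatterjee's coefficient.
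Under total positivity, \citet{F17} showed that exact independence is preserved by further conditioning.
None of these results bounds the total variation distance.

Our first contribution is such a bound, with the best leading constant.
If each outcome is stochastically increasing in the other, the distance from independence is at most $\{1/2+o(1)\}\rho\log(1/\rho)$ as $\rho\to0$, where $\rho$ is the normal scores correlation.
Neither the logarithm nor the constant can be improved.

The second contribution is the exact asymptotic solution of the minimax testing problem over this class.
The separation rate is $\log n/\sqrt n$, the minimax power is an explicit normal probability, and the normal scores test attains it.
Normal scores are classically optimal in the Gaussian copula model \citep{B64,KW97}.
Here they are optimal over a nonparametric class that contains singular copulas.
The result allows covariates to affect the copula arbitrarily within the class, provided that the margins can be estimated well enough.

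The third contribution concerns adjustment for other variables.
In a conditionally increasing vector, conditioning on any set of coordinates increases the average median quantile correlation by at most logarithmic factors.
This gives a dimension-free analogue of Newman's inequality in total variation, and a mixing criterion in terms of the quantilogram.

Several tools are borrowed from analysis.
Pure second derivatives do not control the mixed one in $L^1$ \citep{O62}, even for separately convex functions \citep{CFM05}.
Our extremal copulas are a quantitative form of those examples, built from Riesz products as in \citet{KaW14} and a martingale transform of the kind used by \citet{Bu84}.
The upper bound uses the heat flow and Bellman function method of \citet{NV04}, and its central estimate is a Gaussian counterpart of the logarithmic inequality of \citet{Os13}.
Truncation by an obstacle problem, or partial balayage \citep{GS94}, is also a known device.

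Section~\ref{s:method} introduces the model and states the inequalities.
Section~\ref{s:test} develops the inference results, and Section~\ref{s:con} concludes.
All proofs are in the supplementary material that follows.

\section{Statistical Model and Method}
\label{s:method}

Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $m(t)=\min(t,1-t)$.
The letter $K$ denotes an absolute constant that may change from line to line.
Expressions such as $t\log^a(e/t)$ equal $0$ at $t=0$.

\subsection{Quantile correlation and monotone dependence}

Let $(Y_1,Y_2)$ have continuous margins $F_1,F_2$ and copula $C$, and put $D(u,v)=C(u,v)-uv$.
The quantile correlation coefficient at $\btau=(\tau_1,\tau_2)$ is
\[
\qcc(\btau)=\frac{D(\tau_1,\tau_2)}{\sqrt{\tau_1(1-\tau_1)\tau_2(1-\tau_2)}}.
\]
We use two summaries of this surface.
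The first is the median quantile correlation $\beta=\qcc(1/2,1/2)$, which is Blomqvist's beta.
The second is the correlation $\rho=\rho(C)$ of the normal scores $X_j=\Phi^{-1}\{F_j(Y_j)\}$.
By Hoeffding's covariance formula,
\begin{equation}
\label{eq:rho}
\rho=\int_{\R^2}D\{\Phi(x),\Phi(y)\}\,dx\,dy
=\int_{(0,1)^2}\qcc(\btau)\,\varpi(\tau_1)\varpi(\tau_2)\,d\btau,
\qquad
\varpi(t)=\frac{\sqrt{t(1-t)}}{\phi\{\Phi^{-1}(t)\}}.
\end{equation}
The distance from independence is
\[
T(C)=\sup_B\bigl|P_{(Y_1,Y_2)}(B)-(P_{Y_1}\otimes P_{Y_2})(B)\bigr|,
\]
where $B$ ranges over the Borel sets. It depends only on $C$.

A random vector is \textit{conditionally increasing} (CI) if the conditional law of each coordinate, given any set of other coordinates, has a version that is stochastically nondecreasing in the conditioning values \citep{MS01}.
For a pair, this means that $C$ is concave in each argument.

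\begin{proposition}
\label{p:basic}
If $C$ is CI, then
\begin{itemize}
\item[(i)] $0\le m(u)m(v)\beta\le D(u,v)\le\min\{\beta,m(u),m(v)\}$ for all $(u,v)$;
\item[(ii)] $0\le\rho\le8\beta\log(e/\beta)$.
\end{itemize}
\end{proposition}

\noindent\textbf{Remarks 1.}
\begin{itemize}
\item[(1).]
Every vector with a positive density that is multivariate totally positive of order two is CI \citep{MS01}.
The CI copulas form a convex set.
It contains the positively dependent Gaussian, Clayton and Gumbel copulas, and the singular copula $\min(u,v)$.
\item[(2).]
Monotonicity in one direction is not enough for our purposes.
The copula $uv+u(1-u)\sin^2(\pi kv)/(\pi k)$, $k=1,2,\ldots$, is concave in $u$ and has $T=1/(2\pi)$.
Its density $1+(1-2u)\sin(2\pi kv)$ is bounded and converges weakly to $1$ as $k\to\infty$.
Hence, at any sample size, the power of any test along this sequence converges to its rejection probability under independence.
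\end{itemize}

\subsection{A sharp total variation bound}

Define the increasing concave function
\[
\Psi(t)=\tfrac12\,t\log(e/t)+4t\sqrt{\log(e/t)},\qquad 0\le t\le1.
\]

\begin{theorem}[Upper bound]
\label{t:upper}
Every CI copula satisfies $T(C)\le\Psi\{\rho(C)\}$.
In particular, $T(C)\le36\,\beta\log^2(e/\beta)$.
\end{theorem}

The Gaussian copula with a small correlation $\delta$ has $T$ of order $\delta$.
The next theorem shows that it can conceal CI copulas with much more dependence.

\begin{theorem}[Sharpness]
\label{t:sharp}
For every sufficiently small $\delta>0$ there are CI copulas $C_1,C_2,\ldots$, with densities that are smooth on $(0,1)^2$, such that:
\begin{itemize}
\item[(i)] $T(C_i)\ge\frac12\delta\{\log(1/\delta)-K\log\log(1/\delta)\}$ for all $i$;
\item[(ii)] $\rho(C_i)\to\delta$, and the quantile correlation surface of $C_i$ converges uniformly to that of the Gaussian copula with correlation $\delta$;
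\item[(iii)] for every $n$, the expectation of any bounded measurable function of $n$ independent observations from $C_i$ converges to its expectation under that Gaussian copula.
\end{itemize}
Consequently,
\begin{equation}
\label{eq:half}
\lim_{t\downarrow0}\ \frac{\sup\{T(C): C\text{ is CI},\ \rho(C)\le t\}}{t\log(1/t)}=\frac12 .
\end{equation}
\end{theorem}

\noindent\textbf{Remark 2} (Why normal scores appear).
Informally, the hidden dependence that fits near a point is proportional to $(D_{uu}D_{vv})^{1/2}$.
The information available to a test is $\int D_{uv}^2=\int D_{uu}D_{vv}$.
By the Cauchy--Schwarz inequality, the least favourable direction should make $D_{uu}D_{vv}$ constant.
The function $I=\phi\circ\Phi^{-1}$ satisfies $II''=-1$, so $D(u,v)=I(u)I(v)$ has this property.
This is the direction of the Gaussian copula at independence.

\subsection{Conditional quantile correlation and blocks of outcomes}

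Let $(Y_1,\ldots,Y_p)$ have continuous margins, and let $\beta_{jk}$ be the median quantile correlation of $(Y_j,Y_k)$.
For disjoint index sets $A$, $B$ and $S$, with $S$ possibly empty, let $T(A,B\mid S)$ be the expected total variation distance between the conditional law of $(Y_A,Y_B)$ given $Y_S$ and the product of its two block margins.
Let $\beta_{jk}(Y_S)$ be the median quantile correlation of the conditional law of $(Y_j,Y_k)$ given $Y_S$.
If a conditional margin has atoms, ties are broken independently at random.

\begin{theorem}
\label{t:block}
Suppose that $(Y_1,\ldots,Y_p)$ is CI with continuous margins.
The following statements hold with an absolute constant $K$, which in particular does not depend on $p$.
\begin{description}
\item[(1)] (Conditioning). For distinct $j,k\notin S$, $\E\beta_{jk}(Y_S)\le K\beta_{jk}\log^2(e/\beta_{jk})$.
\item[(2)] (Blocks). $\displaystyle T(A,B\mid S)\le K\sum_{j\in A}\sum_{k\in B}\beta_{jk}\log^4(e/\beta_{jk})$.
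\end{description}
\end{theorem}

The dependence within each of $A$, $B$ and $S$, and between $S$ and the other two sets, may be arbitrarily strong.

\begin{corollary}
\label{c:mix}
Let $(Y_t)_{t\in\mathbb Z}$ be stationary with a continuous margin and CI finite-dimensional distributions.
Let $q(t)$ be the median quantile correlation of $(Y_0,Y_t)$.
Then the coefficient of absolute regularity $b(n)$ between $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge n}$ satisfies
\[
\tfrac14q(n)\le b(n)\le K\sum_{t\ge n}(t-n+1)\,q(t)\log^4\{e/q(t)\}.
\]
Thus $b(n)\to0$ if $q(t)=O(t^{-a})$ for some $a>2$, and $b$ decays exponentially if and only if $q$ does.
\end{corollary}

\noindent\textbf{Remark 3.}
The CI assumption cannot be weakened to association.
The autoregression with Bernoulli innovations in \citet{A84} is associated and has exponentially decaying correlations, yet it is not strongly mixing.

\section{General Inference}
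\label{s:test}

\subsection{Inference hypotheses and procedures}

Let $(Y_1,Y_2,\bZ)$ have law $P$, where the covariate vector $\bZ$ has any dimension and may be absent.
Write $F_j(\cdot\mid\bZ)$ for the conditional margins, $C_{\bZ}$ for the conditional copula, and $X_j=\Phi^{-1}\{F_j(Y_j\mid\bZ)\}$ for the conditional normal scores.
Put
\[
T(P)=\E T(C_{\bZ}),\qquad \rho(P)=\E\rho(C_{\bZ})=\E X_1X_2 .
\]
Then $T(P)$ is the total variation distance between $P$ and the law $P^\perp$ that has the same $(Y_j,\bZ)$ margins and makes $Y_1,Y_2$ conditionally independent.
For fixed $r>0$ we test
\[
H_0: T(P)=0\qquad\text{against}\qquad H_{1n}(r): T(P)\ge r\,\frac{\log n}{\sqrt n}.
\]
Given estimated scores $\widehat X_{ij}$, let $\widehat\rho=n^{-1}\sum_{i=1}^n\widehat X_{i1}\widehat X_{i2}$.
The \textit{normal scores test} rejects $H_0$ when $\sqrt n\,\widehat\rho>z_\alpha$.
By \eqref{eq:rho}, $\widehat\rho$ estimates an integral of the conditional quantile correlations, as does the Wald statistic of \citet{ZP26} on their regression scale, but with weight $\varpi$ on the whole unit square.
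Related statistics are studied by \citet{SP20} and \citet{PH21}.

We impose the following conditions.
\begin{description}
\item[(C1)] (Data).
The observations $(Y_{i1},Y_{i2},\bZ_i)$, $i=1,\ldots,n$, are IID from $P$.
The triple consisting of the law of $\bZ$ and the two conditional margins belongs to a given nonempty class $\mathcal M$, whose conditional margins are all continuous.
\item[(C2)] (Monotone dependence).
$C_{\bZ}$ is CI almost surely.
We write $\mathcal P$ for the set of all laws satisfying (C1) and (C2).
\item[(C3)] (Estimated scores).
For $j=1,2$, the scores $\widehat X_{ij}$ are computed from $\{(Y_{lj},\bZ_l): l\le n\}$ only.
The error $\varepsilon_n=\{n^{-1}\sum_{i,j}(\widehat X_{ij}-X_{ij})^2\}^{1/2}$ is $o_P(n^{-1/4}/\log n)$, uniformly over $\mathcal M$.
\end{description}
Condition (C2) places no restriction on how the copula varies with $\bZ$.
Condition (C3) concerns only the margins and requires no sample splitting.

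\medskip
\noindent\textbf{Example 1} (No covariates).
Let $\mathcal M$ contain all continuous margins, and take $\widehat X_{ij}=\Phi^{-1}\{R_{ij}/(n+1)\}$, where $R_{ij}$ is the rank of $Y_{ij}$ in the $j$th sample.
The law of each margin's contribution to $\varepsilon_n^2$ is distribution-free, and it is $O_P(n^{-1}\log\log n)$ \citep{DV72}.
So (C3) holds, and the procedure is the van der Waerden test.

\medskip
\noindent\textbf{Example 2} (Categorical covariates).
Suppose that $\bZ$ has a fixed finite number of levels, such as zygosity or sequencing depth.
Ranking within levels gives (C3) for arbitrary continuous margins at each level.

\subsection{Formal inference results}

Let $\mathcal P_0$ and $\mathcal P_n(r)$ be the subsets of $\mathcal P$ that satisfy $H_0$ and $H_{1n}(r)$.

\begin{theorem}
\label{t:minimax}
Fix $\alpha\in(0,1)$ and $r>0$, and suppose that (C1) and (C2) hold.
\begin{description}
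\item[(i)] (Power envelope).
Any tests $\psi_n$ with $\limsup_n\sup_{\mathcal P_0}\E\psi_n\le\alpha$ satisfy
\[
\limsup_{n\to\infty}\ \inf_{P\in\mathcal P_n(r)}\E_P\psi_n\le\Phi(4r-z_\alpha).
\]
This holds even if $\mathcal M$ has one element, so that the margins are known.
\item[(ii)] (Attainment).
Under (C3), the rejection probability of the normal scores test converges to $\alpha$ uniformly over $\mathcal P_0$, and
\[
\lim_{n\to\infty}\ \inf_{P\in\mathcal P_n(r)}P(\sqrt n\,\widehat\rho>z_\alpha)=\Phi(4r-z_\alpha).
\]
\item[(iii)] (Upper confidence bound).
Let $\overline\rho$ be $\widehat\rho+z_\alpha/\sqrt n$ truncated to $[0,1]$.
Under (C3), for every $\eta>0$,
\[
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}P\{T(P)\le(1+\eta)\Psi(\overline\rho)\}\ge1-\alpha .
\]
\end{description}
\end{theorem}

Part (iii) turns a nonsignificant result into a guarantee: the law is then certified to be within $O(\log n/\sqrt n)$ of conditional independence.

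\medskip
\noindent\textbf{Example 1} (Continued).
The proof of (i) shows that, for each $h>4r$ and large $n$, the worst-case power of any test is at most its power at the Gaussian copula with correlation $h/\sqrt n$.
The classical Pitman efficiencies at this family are $9/\pi^2$ for Spearman's test and $4/\pi^2$ for Blomqvist's test.
Their limiting worst-case powers are therefore at most $\Phi(12r/\pi-z_\alpha)$ and $\Phi(8r/\pi-z_\alpha)$, so neither is minimax.

\section{Conclusion}
\label{s:con}

Under monotonicity in both directions, quantile correlations control total variation dependence up to a logarithmic factor, whose leading constant we have identified.
The weight $\varpi$ in \eqref{eq:rho} gives an asymptotically minimax way to combine quantile levels, with or without covariates.

Some questions remain open.
The second term of $\Psi$ is smaller than the first only by a factor of order $\{\log(1/\rho)\}^{-1/2}$, so the limit in Theorem~\ref{t:minimax} may be approached slowly, and we have not determined the true second-order term.
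We do not claim that the logarithmic exponents in Theorem~\ref{t:block} are optimal.
Finally, our results measure distance from independence, and do not cover the distance between two dependent copulas.

\appendix
\section{Supplementary Material: Proofs}

\subsection{Proof of Proposition~\ref{p:basic}}

A concave function $g$ on $[0,1]$ that vanishes at both ends satisfies $0\le2m(t)g(1/2)\le g(t)\le2g(1/2)$.
Apply this in each argument of $D$, and use $D(1/2,1/2)=\beta/4$.
Together with $C(u,v)\le\min(u,v)$, this gives (i).
Since $m\{\Phi(x)\}\le e^{-x^2/2}$,
\[
\rho\le\int_{\R^2}\min\{\beta,e^{-\max(x^2,y^2)/2}\}\,dx\,dy=\int_0^\beta8\log(1/s)\,ds=8\beta\log(e/\beta).\qquad\square
\]

\subsection{Proof of Theorem~\ref{t:upper}}

\textit{Step 1: reduction to polynomials.}
The Bernstein approximations of $C$ are polynomial copulas converging uniformly to $C$.
They are concave in each argument, and they lie below $C$ by Jensen's inequality, so their values of $\rho$ are at most $\rho(C)$.
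Total variation distance is lower semicontinuous under weak convergence, and $\Psi$ is increasing.
We may therefore assume that $C$ is a polynomial, with density $c$.
If $\rho=0$ then $D=0$, so assume $\rho>0$ and put $L=\log(e/\rho)\ge1$.

\medskip
\textit{Step 2: Gaussian coordinates.}
Let $\gamma$ be the standard Gaussian measure on $\R^2$, with points $\bx=(x,y)$ and inner product $\langle\cdot,\cdot\rangle$ in $L^2(\gamma)$.
The adjoint of $\partial_x$ is $\partial_x^*=x-\partial_x$, and $\partial_x\partial_x^*=\partial_x^*\partial_x+1$.
Let $N=\partial_x^*\partial_x+\partial_y^*\partial_y$, and let $P_t=e^{-tN}$ be the Ornstein--Uhlenbeck semigroup.
With $(u,v)=(\Phi(x),\Phi(y))$, define
\[
G(x,y)=\frac{D(u,v)}{\phi(x)\phi(y)},\qquad f=\tfrac12(N+2)G .
\]
The polynomial $D$ is divisible by $u(1-u)v(1-v)$.
Hence $G$ is bounded and its derivatives grow at most polynomially, so $G$ is in the domain of $N$.
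Direct differentiation gives $\partial_x^*G=-D_u/\phi(y)$, and then
\[
\partial_x^*\partial_y^*G=c-1,\qquad
f=-\frac12\Bigl\{\frac{\phi(x)}{\phi(y)}D_{uu}+\frac{\phi(y)}{\phi(x)}D_{vv}\Bigr\}\ge0,\qquad
\int f\,d\gamma=\int G\,d\gamma=\rho .
\]
Thus $c-1=\mathcal Rf$, where $\mathcal R=2\partial_x^*\partial_y^*(N+2)^{-1}$.
On the orthonormal Hermite basis,
\[
\mathcal R(h_i\otimes h_j)=\frac{2\sqrt{(i+1)(j+1)}}{i+j+2}\,h_{i+1}\otimes h_{j+1}.
\]
So $\mathcal R$ is bounded on $L^2(\gamma)$, and every function in its range has mean zero.

\medskip
\textit{Step 3: truncation of $f$.}
Let $\nu$ minimize the convex continuous functional $\langle(N+2)^{-1}(f-\nu),f-\nu\rangle$ over the weakly compact set $\{0\le\nu\le1\}$.
Put $\zeta=2(N+2)^{-1}(f-\nu)$.
The first-order condition gives $\nu=1$ almost everywhere on $\{\zeta>0\}$ and $\nu=0$ almost everywhere on $\{\zeta<0\}$.
With $\zeta_-=\max(-\zeta,0)$,
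\[
-\int(|\nabla\zeta_-|^2+2\zeta_-^2)\,d\gamma=\langle(N+2)\zeta,\zeta_-\rangle=2\langle f,\zeta_-\rangle\ge0 .
\]
Hence $\zeta\ge0$. It follows that
\[
\mu:=\int\nu\,d\gamma=\rho-\int\zeta\,d\gamma\le\rho,\qquad \gamma(\zeta>0)\le\gamma(\nu=1)\le\rho .
\]
By elliptic regularity $\zeta\in W^{2,2}_{\rm loc}$, so its first and second derivatives vanish almost everywhere on $\{\zeta=0\}$.
Since $\mathcal Rf-\mathcal R\nu=\partial_x^*\partial_y^*\zeta$, we have $c-1=\mathcal R\nu$ almost everywhere on that set.
On its complement we use $(1-c)_+\le1$. As $\mathcal R\nu$ has mean zero,
\begin{equation}
\label{eq:trunc}
T(C)=\int(1-c)_+\,d\gamma\le\rho+\frac12\int|\mathcal R\nu|\,d\gamma .
\end{equation}

\medskip
\textit{Step 4: duality.}
Let $g$ be smooth and compactly supported with $|g|\le1$, and write $\nu_t=P_t\nu$, $g_t=P_tg$.
The identities $(N+2)^{-1}=2\int_0^\infty e^{-4t}P_{2t}\,dt$ and $\partial_x\partial_yP_t=e^{-2t}P_t\partial_x\partial_y$ give
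\begin{align*}
\langle\mathcal R\nu,g\rangle
&=4\int_0^\infty e^{-2t}\langle\nu_t,\partial_x\partial_yg_t\rangle\,dt
=2\int_0^\infty e^{-2t}\bigl\{\langle\partial_x^*\nu_t,\partial_yg_t\rangle+\langle\partial_y^*\nu_t,\partial_xg_t\rangle\bigr\}dt\\
&\le2\int_0^\infty\!\!\int|\nabla\nu_t||\nabla g_t|\,d\gamma\,dt
+2\int_0^\infty e^{-2t}\!\int|\bx|\,\nu_t|\nabla g_t|\,d\gamma\,dt=:J_1+J_2 .
\end{align*}
Mehler's formula gives $|\nabla g_t|\le e^{-t}(1-e^{-2t})^{-1/2}$.
Since $0\le\nu_t\le1$ and $\int\nu_t\,d\gamma\le\rho$, we have, with $s=\sqrt{2L}$,
\[
\int|\bx|\,\nu_t\,d\gamma\le s\rho+\int(|\bx|-s)_+\,d\gamma\le s\rho+e^{-s^2/2}/s\le1.7\rho\sqrt L .
\]
Because $2\int_0^\infty e^{-3t}(1-e^{-2t})^{-1/2}dt=\pi/2$, it follows that $J_2\le3\rho\sqrt L$.

\medskip
\textit{Step 5: a Bellman function.}
For $0<\theta<1$, let $h(b)=-\log(1-\theta|b|)-\theta|b|$ on $[-1,1]$.
This function is $C^2$ and satisfies
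\[
0\le h\le\log\{1/(1-\theta)\},\qquad \sqrt{h''}-|h'|=\theta .
\]
For $\epsilon>0$ put $a_t=\nu_t+\epsilon$.
For $t>0$, the functions $a_t$ and $g_t$ are smooth with bounded derivatives, and integration by parts gives
\begin{align*}
-\frac d{dt}\int a_t\{\log a_t+h(g_t)\}\,d\gamma
&=\int\Bigl\{\frac{|\nabla\nu_t|^2}{a_t}+2h'(g_t)\nabla\nu_t\cdot\nabla g_t+a_th''(g_t)|\nabla g_t|^2\Bigr\}d\gamma\\
&\ge2\theta\int|\nabla\nu_t||\nabla g_t|\,d\gamma .
\end{align*}
The last line applies the arithmetic--geometric mean inequality to the first and third terms.
Integrate over $t\in(0,\infty)$, using $\nu_t\to\mu$ as $t\to\infty$, and let $\epsilon\to0$.
Since $\nu\log\nu\le0$,
\[
\theta J_1\le\mu\log(1/\mu)+\mu\log\{1/(1-\theta)\}\le\rho\bigl[L+\log\{1/(1-\theta)\}\bigr].
\]
Take $\theta=L/(L+1)$. Then $J_1\le\rho\{L+1+2\log(1+L)\}\le\rho L+3\rho\sqrt L$.

Taking the supremum over $g$ gives $\int|\mathcal R\nu|\,d\gamma\le\rho L+6\rho\sqrt L$, and \eqref{eq:trunc} yields $T(C)\le\Psi(\rho)$.
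For the second assertion, apply $\Psi(t)\le4.5\,t\log(e/t)$ at $t=\min\{1,8\beta\log(e/\beta)\}$, which is at least $\max(\rho,\beta)$. \qed

\subsection{Proof of Theorem~\ref{t:sharp}}

\textit{Step 1: a martingale transform.}
Put $\ell=\log(1/\delta)$ and $p=1/\ell<1/2$.
Let $J$ be the largest integer with $\delta(1-p)^{-J}\le p/2$.
Since $-\log(1-p)\le p/(1-p)$,
\begin{equation}
\label{eq:Jp}
Jp\ge(1-p)\log\{p/(2\delta)\}-p\ge\ell-K\log\ell .
\end{equation}
For numbers $s_1,\ldots,s_J\in[-1,p/(1-p)]$, define
\[
M_0=1,\qquad M_k=M_{k-1}(1+s_k),\qquad H=\sum_{k=1}^J(-1)^kM_{k-1}s_k .
\]
Then $0\le M_k\le(1-p)^{-k}$ and $|H|\le(1-p)^{-J}/p\le1/(2\delta)$.

Suppose that the $s_k$ are IID, equal to $-1$ with probability $p$ and to $p/(1-p)$ otherwise, so that they have mean zero.
The first $-1$ occurs at step $k$ with probability $p(1-p)^{k-1}$.
On this event the terms of $H$ after the $k$th vanish, and the $k$th equals $(-1)^{k-1}(1-p)^{-(k-1)}$.
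The earlier terms alternate in sign and increase in size, so their sum has the same sign as the $k$th term or is empty.
Hence $\E|H|\ge Jp$.

Represent this two-point law by a $1$-periodic step function and mollify it.
We obtain a smooth $1$-periodic function $s$, with mean zero and values in $[-1,p/(1-p)]$, such that $\E|H|\ge Jp-1$ when $s_k=s(\vartheta_k)$ and the $\vartheta_k$ are IID uniform on $[0,1]$.
Since $s$ has mean zero, there is a smooth periodic $\sigma$ with $\sigma''=s$.

\medskip
\textit{Step 2: the perturbation.}
Let $\Phi_\delta$ and $\phi_\delta$ be the standard bivariate normal distribution function and density with correlation $\delta$.
Choose a smooth compactly supported $\chi$ with $0\le\chi\le1-p$ and $\int\chi\phi_\delta\ge1-2p$, and put $a=\delta\chi\phi_\delta$.
For frequencies $\omega_1,\ldots,\omega_J$, now set $\vartheta_k=\omega_k\{x+(-1)^ky\}$ and $s_k=s(\vartheta_k)$, so that $M_k$ and $H$ become functions of $(x,y)$.
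Define
\[
E=-a\sum_{k=1}^J\omega_k^{-2}M_{k-1}\sigma(\vartheta_k).
\]
Given $\epsilon>0$, choose $\omega_1,\ldots,\omega_J$ successively, each large in terms of its predecessors.
In a derivative of order at most two of the $k$th summand, every term tends uniformly to zero as $\omega_k\to\infty$, except the one in which two derivatives fall on $\sigma$.
As $\sum_kM_{k-1}s_k=M_J-1$, we can make each of
\begin{equation}
\label{eq:errors}
E,\quad E_x,\quad E_y,\quad E_{xx}-a(1-M_J),\quad E_{yy}-a(1-M_J),\quad E_{xy}+aH
\end{equation}
at most $\epsilon$ in absolute value. All of them vanish outside the support of $\chi$.

We can also arrange that
\begin{equation}
\label{eq:equi}
\int a|H|\,dx\,dy\ge\delta(1-2p)(Jp-1)-\epsilon .
\end{equation}
To see this, let $I_k$ be the integral on the left with $\vartheta_{k+1},\ldots,\vartheta_J$ replaced by independent uniform variables and averaged out.
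For fixed $\omega_1,\ldots,\omega_{k-1}$, the Riemann--Lebesgue lemma gives $I_k\to I_{k-1}$ as $\omega_k\to\infty$.
Step 1 gives $I_0\ge\delta(1-2p)(Jp-1)$.

\medskip
\textit{Step 3: verification.}
Let $F=\Phi_\delta+E$.
Since $a|H|\le\phi_\delta/2$, we have $|E_{xy}|\le\phi_\delta$ for small $\epsilon$.
Thus $F$ is a distribution function with standard normal margins.
Its copula is concave in the first argument if and only if $F_{xx}+xF_x\le0$.
For $\Phi_\delta$ this expression equals $-\delta\phi_\delta$.
On the support of $\chi$, \eqref{eq:errors} and $M_J\ge0$ therefore give
\[
F_{xx}+xF_x\le-\delta\phi_\delta+a+(1+|x|)\epsilon\le-p\delta\phi_\delta+(1+|x|)\epsilon<0
\]
for small $\epsilon$.
Elsewhere $F=\Phi_\delta$.
The same argument applies to $y$, so the copula is CI.

By Pinsker's inequality, $\Phi_\delta$ is within total variation distance $\delta$ of independence.
Hence the copula of $F$ has $T\ge\frac12\int|E_{xy}|-\delta$.
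For small $\epsilon$, (i) now follows from \eqref{eq:Jp}--\eqref{eq:equi}.

Let $C_i$ correspond to a sequence $\epsilon_i\to0$.
Then $E\to0$ uniformly, with fixed compact support, which gives (ii).
The likelihood ratios $1+E_{xy}/\phi_\delta$ lie in $[0,2]$ and converge to $1$ as distributions, hence weak-$*$ in $L^\infty$.
Their $n$-fold products are bounded by $2^n$ and also converge weak-$*$ to $1$, because linear combinations of product functions are dense in $L^1$.
This is (iii).
Finally, \eqref{eq:half} follows from Theorem~\ref{t:upper} and from (i) and (ii) with $\delta=t-t^2$. \qed

\subsection{Proofs of Theorem~\ref{t:block} and Corollary~\ref{c:mix}}

Transform $Y_j$ and $Y_k$ monotonically into variables $X$ and $Y$ with the standard logistic distribution function $\Lambda$.
Write $W=Y_S$ and $\beta=\beta_{jk}$, and let $C$ and $D$ refer to $(X,Y)$.
Let $\kappa(y\mid x,w)$ be a version of $P(Y\le y\mid X=x,W=w)$ that is nonincreasing in $(x,w)$. Put
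\[
\Delta_w(x,x')=\int_\R|\kappa(y\mid x,w)-\kappa(y\mid x',w)|\,dy,\qquad
\mathcal S(x,w)=\sup_{0<|x'-x|\le2}\frac{\Delta_w(x,x')}{|x'-x|}.
\]
With $X'$ a conditionally independent copy of $X$ given $W$, define
\begin{gather*}
b_1(w)=\E\{\Delta_w(X,X')\mid W=w\},\qquad
\lambda_1(w)=2\E[\min\{1,\mathcal S(X,w)\}\mid W=w],\\
h(w)=\int_{\R^2}\operatorname{Cov}(1_{\{X\le x\}},1_{\{Y\le y\}}\mid W=w)\,dx\,dy .
\end{gather*}
Define $b_2$ and $\lambda_2$ by interchanging $X$ and $Y$, and put $\lambda=\lambda_1+\lambda_2$.
Part (1) follows from the two estimates
\begin{align}
\E(b_1+b_2+\lambda+h)(W)&\le K\beta\log^2(e/\beta),\label{eq:avg}\\
\beta_{jk}(w)&\le K(b_1+b_2+\lambda+h)(w)\quad\text{for almost every }w.\label{eq:point}
\end{align}

\medskip
\textit{Step 1: proof of \eqref{eq:avg}.}
Generate the coordinates of $W$ successively from their monotone conditional quantile functions.
This represents $W$ as $W(X,\xi)$, where $\xi$ is a vector of independent uniform variables, independent of $X$, and $W(\cdot,\cdot)$ is nondecreasing in every argument.

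The conditional probabilities $P(X\le x\mid W)$ and $P(Y\le y\mid W)$ are nonincreasing in $W$.
By Harris's inequality they have nonnegative covariance.
Therefore, by Proposition~\ref{p:basic},
\[
\E h(W)\le\int_{\R^2}D\{\Lambda(x),\Lambda(y)\}\,dx\,dy\le\int_{\R^2}\min(\beta,e^{-|x|},e^{-|y|})\,dx\,dy\le K\beta\log^2(e/\beta).
\]

For $x\le x'$, let
\[
\Gamma_\xi(x,x')=\int_\R\bigl[\kappa\{y\mid x,W(x,\xi)\}-\kappa\{y\mid x',W(x',\xi)\}\bigr]dy .
\]
This is a nonnegative additive function of the interval $[x,x']$.
By monotonicity,
\begin{equation}
\label{eq:path}
\Delta_{W(x,\xi)}(x',x'')\le\Gamma_\xi(x',x'')\qquad\text{whenever }x'\le x\le x''.
\end{equation}
Averaging $\kappa\{y\mid x,W(x,\xi)\}$ over $\xi$ gives a version of $P(Y\le y\mid X=x)$.
Substitute $t=\Lambda(-s)$ and use $e^{-s}\le4t(1-t)$ for $s\ge0$. This gives
\begin{align*}
Q:=\int_0^\infty e^{-s}\E\Gamma_\xi(-s,s)\,ds
&\le4\int_\R\int_0^{1/2}\bigl[C_u\{t,\Lambda(y)\}-C_u\{1-t,\Lambda(y)\}\bigr]dt\,dy\\
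&=8\int_\R D\{1/2,\Lambda(y)\}\,dy\le16\beta\log(e/\beta).
\end{align*}
By symmetry between $X$ and $X'$, followed by \eqref{eq:path},
\[
\E b_1(W)\le2\E\Delta_W(-|X|,|X|)\le2\E\Gamma_\xi(-|X|,|X|)\le4Q .
\]
By \eqref{eq:path} and the Hardy--Littlewood maximal inequality for monotone functions, for each integer $i$ the set $\{x\in[i,i+1]:\mathcal S(x,W(x,\xi))>t\}$ has length at most $K\Gamma_\xi(i-2,i+3)/t$.
The logistic density is at most $e^{1-|i|}$ on $[i,i+1]$.
Summing over $i$ gives $P\{\mathcal S(X,W)>t\}\le KQ/t$. Hence
\[
\E\lambda_1(W)\le2\int_0^1\min(1,KQ/t)\,dt\le K\beta\log^2(e/\beta).
\]
The same bounds hold for $b_2$ and $\lambda_2$.

\medskip
\textit{Step 2: proof of \eqref{eq:point} when a conditional margin is spread out.}
Fix $w$.
Let $F,G$ be the conditional distribution functions of $X,Y$, with quantile functions $F^{-1},G^{-1}$.
Let $C_w$ be the conditional copula with ties broken at random, $D_w(u,v)=C_w(u,v)-uv$, and $\beta_w=\beta_{jk}(w)$.
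The copula $C_w$ is CI.
Its derivative $\partial_uC_w(s,v)$ depends on $s$ only through $F^{-1}(s)$, and equals $\kappa\{y\mid F^{-1}(s),w\}$ at $v=G(y)$.

For $U=[u_-,u_+]$, let $L_U$ denote linear interpolation in $u$ between the endpoints of $U$.
For any absolutely continuous $g$ and $u_0\in U$,
\[
(g-L_Ug)(u_0)=\frac1{|U|}\int_{u_-}^{u_0}\int_{u_0}^{u_+}\{g'(s)-g'(s')\}\,ds'\,ds .
\]
Consequently,
\begin{equation}
\label{eq:gap}
\int_\R(D_w-L_UD_w)\{u_0,G(y)\}\,dy=\frac1{|U|}\int_{u_-}^{u_0}\int_{u_0}^{u_+}\Delta_w\{F^{-1}(s),F^{-1}(s')\}\,ds'\,ds .
\end{equation}
Take $U=[0,1]$ and $u_0=1/2$.
The right side is at most $b_1/2$, and Proposition~\ref{p:basic} gives $D_w(1/2,v)\ge m(v)\beta_w/2$.
Thus $\beta_w\int m\{G(y)\}\,dy\le b_1$.
This integral is the conditional mean absolute deviation of $Y$ from its median.
If it exceeds $1/16$, then $\beta_w\le16b_1$.
Similarly, $\beta_w\le16b_2$ if the corresponding deviation of $X$ exceeds $1/16$.

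\medskip
\textit{Step 3: proof of \eqref{eq:point} in the remaining case.}
Now each of $X$ and $Y$ is at distance less than $1/2$ from its conditional median with conditional probability at least $7/8$.
We may assume $\lambda<1$, since $\beta_w\le1$.
By the definition of $\lambda_1$, there is $u_0\in[1/4,3/4]$ such that $x_0=F^{-1}(u_0)$ satisfies $\mathcal S(x_0,w)\le\lambda$.
This $x_0$ is within $1/2$ of the median.
For $x_-\in[x_0-2,x_0-1]$ and $x_+\in[x_0+1,x_0+2]$, put $u_\pm=F(x_\pm)$ and $U=[u_-,u_+]$.
Then $u_-\le1/8$ and $u_+\ge7/8$.
Define $v_0,y_0,y_\pm,v_\pm,V$ and $L_V$ in the same way for $Y$. Put
\begin{gather*}
g_1(v)=(D_w-L_UD_w)(u_0,v),\qquad g_2(u)=(D_w-L_VD_w)(u,v_0),\\
a_1=\int_U|F^{-1}(s)-x_0|\,ds,\qquad a_2=\int_V|G^{-1}(s)-y_0|\,ds .
\end{gather*}
By concavity $g_1,g_2\ge0$, and clearly $a_1,a_2\le2$.
Equation \eqref{eq:gap} and its counterpart for $Y$ give
\begin{equation}
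\label{eq:slope}
\int_\R g_1\{G(y)\}\,dy\le\lambda a_1,\qquad \int_\R g_2\{F(x)\}\,dx\le\lambda a_2 .
\end{equation}

Choose $x_\pm,y_\pm$ independently and uniformly from their four unit intervals.
Note that $(g_1,a_1)$ depends only on $x_\pm$, and $(g_2,a_2)$ only on $y_\pm$.
By \eqref{eq:slope}, the definition of $h$ and Markov's inequality, each of
\begin{equation}
\label{eq:choice}
\max_\pm g_1(v_\pm)\le4\lambda a_1,\qquad
\max_\pm g_2(u_\pm)\le4\lambda a_2,\qquad
\max_{\pm,\pm}D_w(u_\pm,v_\pm)\le4h
\end{equation}
fails with probability at most $1/4$.
Fix a choice for which all three hold.
By symmetry, assume $a_1\le a_2$.

For each $u$, the function $(D_w-L_VD_w)(u,\cdot)$ is concave on $V$ and vanishes at its ends.
Since $v_0$ is at least $1/8$ from both ends, its maximum is at most $8g_2(u)$.
The operators $L_U$ and $L_V$ commute, and $L_Vg_1\ge0$. So for $v\in V$,
\[
(D_w-L_VD_w)(u_0,v)=g_1(v)-L_Vg_1(v)+L_U(D_w-L_VD_w)(u_0,v)\le g_1(v)+32\lambda a_2 .
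\]
By concavity, the left side is at least $g_2(u_0)(v-v_-)$ for $v\le v_0$, and at least $g_2(u_0)(v_+-v)$ for $v\ge v_0$.
Substitute $v=G(y)$ and integrate over $[y_-,y_+]$, an interval of length at most $4$. Since
\[
\int_{y_-}^{y_0}\{G(y)-v_-\}\,dy+\int_{y_0}^{y_+}\{v_+-G(y)\}\,dy=a_2,
\]
we obtain $g_2(u_0)a_2\le\lambda a_1+128\lambda a_2$.
If $a_2>0$, this gives $g_2(u_0)\le129\lambda$.
If $a_2=0$, then $G^{-1}$ is constant inside $V$, so $D_w(u_0,\cdot)$ is affine on $V$ and $g_2(u_0)=0$.
In both cases, Proposition~\ref{p:basic} and \eqref{eq:choice} give
\[
\beta_w/16\le D_w(u_0,v_0)\le g_2(u_0)+\max_\pm g_1(v_\pm)+\max_{\pm,\pm}D_w(u_\pm,v_\pm)\le137\lambda+4h .
\]
This proves \eqref{eq:point}, and hence part (1).

\medskip
\textit{Step 4: blocks and mixing.}
Given $W=w$, the pair $(X,Y)$ is a coordinatewise image of a draw from $C_w$, so its distance from independence is at most $T(C_w)$.
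The function $t\log^2(e^2/t)$ is increasing and concave on $[0,1]$.
Theorem~\ref{t:upper}, Jensen's inequality and part (1) therefore give
\[
T(\{j\},\{k\}\mid S)\le K\beta_{jk}\log^4(e/\beta_{jk})
\]
for every $S$ not containing $j$ or $k$.

The quantity $T(A,B\mid S)$ is symmetric in $A$ and $B$.
It equals the expected total variation distance between the law of $Y_A$ given $(Y_B,Y_S)$ and the law of $Y_A$ given $Y_S$.
For disjoint $B_1,B_2$, the triangle inequality gives
\[
T(A,B_1\cup B_2\mid S)\le T(A,B_1\mid S)+T(A,B_2\mid S\cup B_1).
\]
Applying this repeatedly to both blocks proves part (2).

For Corollary~\ref{c:mix}, $b(n)$ is the supremum of $T(A,B\mid\emptyset)$ over finite sets $A\subset(-\infty,0]$ and $B\subset[n,\infty)$.
There are $t-n+1$ pairs $j\le0$, $k\ge n$ with $k-j=t$, which gives the upper bound.
The event that $Y_0$ and $Y_n$ are both below the median gives the lower bound. \qed

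\subsection{Proof of Theorem~\ref{t:minimax}}

\textit{Part (i).}
Fix one element of $\mathcal M$ and consider copulas that do not depend on $\bZ$.
After integrating out the covariates, $\psi_n$ becomes a $[0,1]$-valued function of the pairs $(X_{i1},X_{i2})$.
Fix $h>4r$ and put $\delta=h/\sqrt n$.
The lower bound in Theorem~\ref{t:sharp}(i) is $\{h/4+o(1)\}\log n/\sqrt n$.
So for large $n$, all the copulas $C_i$ in that theorem give laws in $\mathcal P_n(r)$.
By Theorem~\ref{t:sharp}(iii), $\inf_{\mathcal P_n(r)}\E\psi_n$ is at most the power of $\psi_n$ at the Gaussian copula with correlation $h/\sqrt n$.

This Gaussian family is locally asymptotically normal at zero, with score $X_1X_2$ and Fisher information $1$.
By the Neyman--Pearson lemma, that power is at most $\Phi(h-z_\alpha)+o(1)$.
Let $h\downarrow4r$.

\medskip
\textit{An expansion of $\widehat\rho$.}
By Theorem~\ref{t:upper} and Jensen's inequality,
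\begin{equation}
\label{eq:jensen}
T(P)\le\Psi\{\rho(P)\},\qquad P\in\mathcal P .
\end{equation}
Take any sequence $P_n\in\mathcal P$.
Write $\rho_n=\rho(P_n)$ and $\rho_n^*=\max(\rho_n,n^{-1/2})$. We claim that
\begin{equation}
\label{eq:expand}
\widehat\rho=\frac1n\sum_{i=1}^nX_{i1}X_{i2}+o_P(\rho_n^*).
\end{equation}

Let $g=\E(X_2\mid Y_1,\bZ)$.
The variable $gX_2$ has mean $\E g^2$ under $P_n$ and mean zero under $P_n^\perp$.
Under either law, the Cauchy--Schwarz and Jensen inequalities give $\E e^{|gX_2|/4}\le\E e^{X_2^2/4}=\sqrt2$.
Truncating $gX_2$ at $\pm t$ therefore gives $\E g^2\le2tT(P_n)+Ke^{-t/4}$ for all $t>0$.
With $t=4\log(e/\rho_n^*)$, \eqref{eq:jensen} yields
\[
\E g^2\le K\rho_n^*\log^2(e/\rho_n^*)\le K\rho_n^*\log^2n .
\]

Put $e_{ij}=\widehat X_{ij}-X_{ij}$, and let $g_i$ be the value of $g$ at observation $i$.
By the Cauchy--Schwarz inequality and (C3),
\[
\frac1n\sum_ie_{i1}g_i=O_P\bigl(\varepsilon_n\sqrt{\rho_n^*}\,\log n\bigr)=o_P(\rho_n^*),\qquad
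\Bigl|\frac1n\sum_ie_{i1}e_{i2}\Bigr|\le\varepsilon_n^2=o_P(n^{-1/2}).
\]
Next, as in \citet{SP20}, condition on all the pairs $(Y_{l1},\bZ_l)$.
The $e_{i1}$ are then fixed, and the variables $X_{i2}-g_i$ are independent and centred, with variances $\sigma_i^2$.
Jensen's inequality gives $\E e^{\sigma_i^2/4}\le\sqrt2$, so $\max_i\sigma_i^2=O_P(\log n)$.
Hence $n^{-1}\sum_ie_{i1}(X_{i2}-g_i)$ has conditional variance at most $n^{-1}\varepsilon_n^2\max_i\sigma_i^2=o_P(n^{-1})$, and is $o_P(n^{-1/2})$.
The term $n^{-1}\sum_iX_{i1}e_{i2}$ is handled in the same way.
This proves \eqref{eq:expand}.

\medskip
\textit{Parts (ii) and (iii).}
It suffices to consider subsequences along which $\sqrt n\rho_n\to h\in[0,\infty]$.
If $h<\infty$, then $T(P_n)\to0$ by \eqref{eq:jensen}, so $(X_1,X_2)$ converges in law to a pair of independent standard normal variables.
The fourth moment of $X_1X_2$ is uniformly bounded, so $\operatorname{Var}(X_1X_2)\to1$.
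Lyapunov's theorem and \eqref{eq:expand} give $\sqrt n\,\widehat\rho\to N(h,1)$ in distribution.
If $h=\infty$, Chebyshev's inequality and \eqref{eq:expand} give $\widehat\rho/\rho_n\to1$ in probability.

Under $H_0$ we have $h=0$, so the rejection probability tends to $\alpha$.
For fixed $h'>0$, we have $\Psi(h'/\sqrt n)\sim(h'/4)\log n/\sqrt n$.
Thus $P_n\in\mathcal P_n(r)$ and \eqref{eq:jensen} force $h\ge4r$, and the limiting power is at least $\Phi(4r-z_\alpha)$.
Together with (i), this proves (ii).

For (iii), if $h<\infty$ then $\liminf P_n(\rho_n\le\overline\rho)\ge1-\alpha$.
If $h=\infty$, then $\overline\rho\ge\rho_n/(1+\eta)$ with probability tending to one, and on this event concavity gives $(1+\eta)\Psi(\overline\rho)\ge\Psi(\rho_n)$.
In both cases \eqref{eq:jensen} completes the proof. \qed

\end{document}
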